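# The missing factor in Rio's inequality for weighted sums of random variables bounded on the right

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a normalized, positively weighted sum of independent centered random variables bounded above by 1, Rio (2015) bounded the tail at $x=t+At^2/2$ by $\exp(-t^2/2-At^3/3)$, where $A$ is a third order coefficient of the weights and variances. Under the same hypotheses we multiply this bound by $\min(1,9/(4t))$. For supermartingales with predictable weights, under almost sure bounds on the accumulated variance and third order coefficient, we obtain the factor $\min(1,10\sqrt{1+At^3}/t)$. Combined with Cantelli's inequality, each result is the best bound in terms of $A$ and $x$, up to an explicit absolute constant.

**Keywords:** Bennett's inequality; Bernstein's inequality; missing factor; weighted sums; martingales.
**AMS MSC:** 60E15, 60G42.

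## 1 Introduction and previous results

This paper deals with the right tail of weighted sums whose weights may have very different sizes. Consider independent random variables $X_1,\dots,X_n$ such that
$$X_k\le1\ \text{a.s.},\qquad \mathbb E X_k=0,\qquad v_k:=\operatorname{Var}X_k\in(0,\infty).\tag{1.1}$$
For positive numbers $c_1,\dots,c_n$, put $V_n=\sum_kc_k^2v_k$ and $W_n=V_n^{-1/2}\sum_kc_kX_k$. Throughout, $Z$ is a standard normal variable and $Q$ is its tail function.

Let $\xi_v$ be the centered variable with values $1$ and $-v$. Bennett (1962) showed that $\log\mathbb Ee^{sX_k}\le\ell_{v_k}(s)$ for $s>0$, where
$$\ell_v(s)=\log\mathbb Ee^{s\xi_v}=\log\frac{ve^s+e^{-vs}}{1+v}\le v(e^s-1-s).\tag{1.2}$$
By Hoeffding (1963), $\ell_v(s)\le vs^2/2$ when $v\ge1$. Rio (2015) introduced the finite, nonnegative function
$$\gamma(v)=6\sup_{s>0}s^{-3}\big(\ell_v(s)-vs^2/2\big)\ \text{ for }v<1,\qquad\gamma(v)=0\ \text{ for }v\ge1,$$
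and the coefficient $A_{3,n}=V_n^{-3/2}\sum_kc_k^3\gamma(v_k)$. If $A_{3,n}\le A$, the sharpest tail bound in his Theorem 2.1 reads
$$\mathbb P(W_n\ge x)\le R_A(x):=\exp\Big(-\frac{t_x^2}2-\frac{At_x^3}3\Big),\qquad t_x=\frac{2x}{1+\sqrt{1+2Ax}}.\tag{1.3}$$
Here $x>0$, and $t_x$ solves $t+At^2/2=x$. This bound keeps the true variance and does not involve the largest weight.

For $A=0$, the bound $e^{-x^2/2}$ exceeds $Q(x)$ by a factor of order $x$. Such missing factors have been restored in several settings. Talagrand (1995) did so for summands bounded on both sides. Fan, Grama and Liu (2012) treated summands $Y_k\le1$ with $\mathbb E|Y_k|^3\le B\,\mathbb EY_k^2$ and total variance $\sigma^2$. They obtained the factor $e^{x^2/2}Q(x)+16B/\sigma$ for $x\le0.1\sigma/B$. Neither result gives a small factor when one weight is comparable to $\sqrt{V_n}$.

Bentkus (2004) and Pinelis (2014) proved binomial and Poisson type comparisons which use a common upper bound on the summands; see Kuchibhotla (2024) for related martingale results. For unequal bounds, Pinelis (2006) gave a normal comparison, at the cost of replacing each $v_k<1$ by $(1+v_k)^2/4$. The binomial comparison of Pinelis (2007) uses a power mean of the weights, which also enlarges the variance in general. When all $v_k\ge1$, so that $A_{3,n}=0$, one has
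$$\mathbb P(W_n\ge x)\le(2e^3/9)\,Q(x);\tag{1.4}$$
see Bentkus (2004) and Pinelis (2007, Section 3.1). We know of no earlier result giving the missing factor in (1.3) for $A>0$.

We determine this factor, up to absolute constants, for all $A$ and $x$. In Section 2 we prove that (1.3) can be multiplied by $\min(1,9/(4t_x))$. The idea is that exponential tilting cannot destroy the variance of a summand, or make its lattice too coarse, unless the cubic bound on $\ell_v$ is wasteful for that summand. Section 3 quantifies this. Section 4 treats predictable weights by a different method. Section 5 gives matching lower bounds, which show that the two settings have different missing factors. Section 6 contains an example.

## 2 The main inequality

We work in a setting wider than (1.1). Let $(X_k)_{k\le n}$ be adapted to a filtration $(\mathcal F_k)$, and let $c_k\ge0$ and $v_k>0$ be $\mathcal F_{k-1}$-measurable. Assume that, for a constant $A\ge0$, almost surely
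$$\begin{gathered}X_k\le1,\qquad\mathbb E(X_k\mid\mathcal F_{k-1})\le0,\qquad\mathbb E(X_k^2\mid\mathcal F_{k-1})\le v_k,\\ \sum_{k=1}^nc_k^2v_k\le1,\qquad\sum_{k=1}^nc_k^3\gamma(v_k)\le A.\end{gathered}\tag{2.1}$$
Set $S_k=c_1X_1+\dots+c_kX_k$ and $S_n^*=\max_{k\le n}S_k$. Dividing the weights by $\sqrt{V_n}$ shows that $W_n$ is such a sum, with $A=A_{3,n}$.

**Theorem 2.1.** *Assume (2.1), with $c_k$ and $v_k$ deterministic. For all positive $x$ and $t$,*
$$\mathbb P(S_n^*\ge x)\le\min\Big(1,\frac9{4t}\Big)\exp\Big(-tx+\frac{t^2}2+\frac{At^3}6\Big).\tag{2.2}$$
*In particular,*
$$\mathbb P(S_n^*\ge x)\le\min\Big(1,\frac{9(1+\sqrt{1+2Ax})}{8x}\Big)R_A(x),\tag{2.3}$$
$$\mathbb P\big(S_n^*\ge x(1+Ax/2)^{1/3}\big)\le\min\Big(1,\frac{9(1+Ax/2)^{1/3}}{4x}\Big)e^{-x^2/2}.\tag{2.4}$$

**Remark 2.1.** Without the prefactors, (2.3) and (2.4) are Inequalities (2.3) and (2.5) of Rio (2015). His Bennett and Bernstein forms majorize $R_A$, so they inherit the factor in (2.3). That factor is less than 1 as soon as $x>9/4+81A/32$, and it tends to 0 as $x\to\infty$.

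**Remark 2.2.** We do not claim that $9/4$ is optimal. Three symmetric signs and $x=t=\sqrt3$ show that it cannot be replaced by $0.97$. For $A=0$, (1.4) has a slightly better constant.

**Proof of Theorem 2.1.** Replacing the $X_k$ by 0 after the first passage above $x$ preserves (2.1). Hence it is enough to bound $\mathbb P(S_n\ge x)$. We discard zero weights. Appending, if necessary, a null variable with $v=1$, we may assume that $\sum c_k^2v_k=1$.

Let $\mathcal C$ be the cone of functions $y\mapsto\int(y-r)_+^2\mu(dr)$ with $\mu\ge0$. It contains the exponential function, and it is stable under translations, positive dilations and averages. The next comparison is due to Bentkus (2004); we include its short proof.

**Lemma 2.2.** *If $X\le1$, $\mathbb EX\le0$ and $\mathbb EX^2\le v$, then $\mathbb Ef(X)\le\mathbb Ef(\xi_v)$ for all $f\in\mathcal C$.*

**Proof of Lemma 2.2.** It suffices to take $f(y)=(y-r)_+^2$ with $r<1$. On $(-\infty,1]$, majorize $f$ by $(y-r)^2$ if $r\le-v$, and by $(1-r)^2(y+v)^2/(1+v)^2$ otherwise. The majorant equals $f$ at $-v$ and $1$, and it is a quadratic polynomial with nonnegative coefficients. □

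We also need an integral estimate. Put
$$g(\theta)=(1+\theta^2)^{-3/2},\qquad M(u)=1+u^2/\pi^2,\qquad\eta=\max_{b>0}\frac{\sqrt b}{2\pi}\int_0^{2\pi}e^{-b(1-\cos\theta)}d\theta.$$
By Baillon, Cominetti and Vaisman (2016, Theorem 1 and Remark 1), $\eta=0.468822\ldots$

**Lemma 2.3.** *For positive $b$ and $u$,*
$$\int_{\mathbb R}e^{-b(1-\cos u\theta)}g(\theta)\,d\theta\le\frac{2\pi\eta}{u}\sqrt{\frac{M(u)}b}.$$

**Proof of Lemma 2.3.** Let $r=u/\pi$. The function $g$ is a mixture of centered Gaussian functions. By Poisson summation, $\sum_{j\in\mathbb Z}g(\theta+2j/r)$ is therefore largest at $\theta=0$. Call its value there $\Lambda$. Cutting the integral into periods bounds it by $2\pi\eta\Lambda/(u\sqrt b)$. It remains to show that $\Lambda\le\sqrt{1+r^2}$.

If $r\le2$, then $g$ is convex on $[1/r,\infty)$, so
$$\Lambda\le1+r\int_{1/r}^\infty g(\theta)\,d\theta=1+\frac r{\sqrt{1+r^2}}\big(\sqrt{1+r^2}-1\big)\le\sqrt{1+r^2}.$$
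If $r>2$, note that the mean of $y^2$ on $[2j-1,2j+1]$ is $4j^2+1/3$. Jensen's inequality gives
$$\Lambda=\sum_j\frac{r^3}{(r^2+4j^2)^{3/2}}\le\frac{r^3}2\int_{\mathbb R}\frac{dy}{(r^2-1/3+y^2)^{3/2}}=\frac{r^3}{r^2-1/3}.$$
This suffices, since $(1+r^2)(r^2-1/3)^2-r^6=(3r^4-5r^2+1)/9>0$. □

We return to the theorem. For $v,s>0$ and $u=(1+v)s$, define
$$\rho_v(u)=\frac{\ell_v''(s)}v,\qquad\delta_v(u)=\frac{vs^2/2+\gamma(v)s^3/6-\ell_v(s)}{vs^2}\ge0.\tag{2.5}$$
Let $s_k=tc_k$, $u_k=(1+v_k)s_k$ and $w_k=v_ks_k^2$, so that $\sum w_k=t^2$. Set
$$\sigma_k^2=\frac{w_k\rho_{v_k}(u_k)}{M(u_k)},\qquad\sigma^2=\sum_k\sigma_k^2,\qquad D=\sum_kw_k\delta_{v_k}(u_k).$$
Let $T=\sum s_k\xi_{v_k}$, with independent terms. Then
$$\log\mathbb Ee^T\le t^2/2+At^3/6-D.\tag{2.6}$$
Applying Lemma 2.2 conditionally for $k=n,\dots,1$, we get $\mathbb Ef(tS_n)\le\mathbb Ef(T)$ for $f\in\mathcal C$. Consequently,
$$\mathbb P(S_n\ge x)\le\min\Big(\mathbb Ee^{T-tx},\ \tfrac14\mathbb E(T-tx+2)_+^2\Big).\tag{2.7}$$

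We estimate the last term by Fourier inversion, as in Pinelis (2011). Let $\phi_k$ be the characteristic function of $s_k\xi_{v_k}$ under the probability with density $e^T/\mathbb Ee^T$, under which the terms remain independent. The Fourier transform of $y_+^2e^{-y}$ has modulus $2g$. Therefore
$$\tfrac14\mathbb E(T-tx+2)_+^2\le\frac{e^2}{4\pi}\,\mathbb Ee^{T-tx}\int_{\mathbb R}\prod_k|\phi_k(\theta)|\,g(\theta)\,d\theta.$$
The $k$-th tilted term has variance $w_k\rho_{v_k}(u_k)$ and takes two values at distance $u_k$. Thus
$$|\phi_k(\theta)|^2=1-2\sigma_k^2M(u_k)u_k^{-2}(1-\cos u_k\theta).$$
Use $1-y\le e^{-y}$, and then Hölder's inequality with exponents $\sigma^2/\sigma_k^2$, as in the proof of the Kolmogorov–Rogozin inequality by Esseen (1966). Lemma 2.3 with $b=\sigma^2M(u_k)/u_k^2$ bounds the integral by $2\pi\eta/\sigma$. With $K=e^2\eta/2$, (2.6) and (2.7) now give
$$\mathbb P(S_n\ge x)\le e^{-D}\min(1,K/\sigma)\exp(-tx+t^2/2+At^3/6).\tag{2.8}$$

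Proposition 3.1 below yields $0.72\,t^2\le\sigma^2+12D$. Since $K^2<3.001$ and $y\le e^{y-1}$,
$$t^2e^{-2D}\min\Big(1,\frac{K^2}{\sigma^2}\Big)\le\frac{(K^2+12D)e^{-2D}}{0.72}\le\frac{6\,e^{K^2/6-1}}{0.72}<5.06<\Big(\frac94\Big)^2.$$
This proves (2.2), and $t=t_x$ gives (2.3).

For (2.4), put $y=(1+Ax/2)^{1/3}$ and apply (2.2) at the level $xy$ with $t=x/y$. The exponent is $-x^2/2+x^2(3y^{-2}-2y^{-3}-1)/6$, which is at most $-x^2/2$ by the arithmetic-geometric mean inequality. □

## 3 Lower bound on the tilted variance

Fix $v>0$ and drop it from the notation (2.5). Put
$$L=\log(1/v),\qquad d=\frac{1-v}{1+v}=\tanh\frac L2,\qquad d_\pm=\max(\pm d,0).$$

**Proposition 3.1.** *For every $u>0$,*
$$\rho(u)/M(u)+12\,\delta(u)\ge0.72.\tag{3.1}$$
*If moreover $u\ge2L$, then*
$$\delta(u)\ge0.06\min\big(1,\log(1+u^2/4+d_-u)\big).\tag{3.2}$$

**Proof.** Differentiating (1.2) twice gives
$$\rho(u)=\frac{\cosh^2(L/2)}{\cosh^2((u-L)/2)}=\Big(\cosh\frac u2-d\sinh\frac u2\Big)^{-2}.\tag{3.3}$$
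Define $F$ by $F(0)=F'(0)=0$ and $F''=\rho-1$, and let $\Gamma=\gamma(v)/(6v(1+v))$. Then
$$\delta(u)=\Gamma u-\frac{F(u)}{u^2}=\Gamma u+\int_0^1(1-r)\big(1-\rho(ru)\big)dr.\tag{3.4}$$
Since $\delta\ge0$, we have $\Gamma\ge F(y)/y^3$ for all $y>0$. Letting $y\to0$ and recalling that $\Gamma\ge0$, we obtain
$$6\Gamma\ge d_+.\tag{3.5}$$
When $L>0$, put $\Omega=\sinh L-L$. Integrating (3.3) and using its symmetry about $L$, we find
$$F(2L)=2L\Omega,\qquad F'(2L)=2\Omega,\qquad F''(2L)=0.\tag{3.6}$$
We use the functions $H_j(y)=jF(y)-yF'(y)$ for $j=2,3$, which satisfy $(F/y^j)'=-H_j/y^{j+1}$. They also appear in Rio (2015, Lemma 4.2). The role of the point $2L$ goes back to Kearns and Saul (1998).

*First case: $u\le3L/2$.* For fixed $u$, $\rho$ increases with $L$. Its value at $L=2u/3$ is
$$1+4\sinh^2\frac u6-\tanh^2\frac u6\ge1+\frac{u^2}{12}+\frac{u^4}{972}\ge0.95\,M(u).\tag{3.7}$$
The last step holds because the difference is a quadratic in $u^2$ with negative discriminant. Hence (3.1) holds.

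*Second case: $3L/2\le u\le2L$.* On $[L,2L]$ we have $H_3''=\rho-1-y\rho'\ge0$. So $H_3$ lies above its tangent at $2L$, which is $2\Omega(2y-3L)$ by (3.6). Put $z=2u-3L$. Using $\Gamma\ge F(y)/y^3$ at $y=3L/2$, we get
$$\delta(u)\ge2\Omega u\int_{3L/2}^u\frac{2y-3L}{y^4}\,dy=\frac{2\Omega z^2(u+3L)}{27L^2u^2}.\tag{3.8}$$
As $\Omega\ge L^3/6$ and $L\ge u/2$, this implies $12\delta(u)\ge5z^2/27$.

For fixed $u$, (3.3) shows that $\log\rho$ is concave in $L$ on $[u/2,2u/3]$ and vanishes at $L=u/2$. With (3.7), this gives $\rho(u)\ge(0.95M(u))^{1-2z/u}$. Also $\log(1+r^2)\le5r/6$ for $r\ge0$, as one checks at $r=(6+\sqrt{11})/5$, the only interior local minimum of the difference. Thus
$$\rho(u)/M(u)\ge0.95\,e^{-5z/(3\pi)}\ge0.85-0.3z,$$
where the second inequality follows from the tangent at $z=1$. Since $0.85-0.3z+5z^2/27\ge0.7285$, (3.1) follows.

*Third case: $u\ge2L$.* We shall find $z\ge\log(1+u^2/4+d_-u)$ such that
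$$\rho(u)/M(u)\ge e^{-2z}\qquad\text{and}\qquad\delta(u)\ge0.06\min(1,z).\tag{3.9}$$
This gives (3.2). It also gives (3.1), because $e^{-2z}\ge(2/e)(1-z)_+$ and $2/e>0.72$.

If $L\le0$, take $z=-\log\rho(u)$. By (3.3), $e^z\ge1+u^2/4+d_-u\ge M(u)$, which proves the first half of (3.9). The derivative of $-\log\rho(y)$ is $\tanh((y-L)/2)$, which is nonnegative and concave for $y\ge0$. Hence $-\log\rho(ru)\ge r^2z$ for $r\in[0,1]$. With $z'=\min(1,z)$, (3.4) yields
$$\delta(u)\ge\int_0^1(1-r)(1-e^{-z'r^2})\,dr\ge\frac{z'}{12}-\frac{z'^2}{60}\ge\frac{z'}{15}.$$

If $L>0$, take $z=u^2/4$. Then $\rho(u)\ge\cosh^{-2}(u/2)\ge e^{-z}$ and $M(u)\le e^z$. It remains to bound $\delta$. By (3.5), $\delta(u)\ge\delta_0(u,d):=du/6-F(u)/u^2$. For $0<y\le1.85$, Taylor expansions give
$$\tanh\frac y2\ge\frac y2-\frac{y^3}{24},\qquad\frac{\sinh y}y\le1+\frac{y^2}6+\frac{y^4}{100},\qquad\log\cosh y\le\frac{y^2}2-\frac{y^4}{12}+\frac{y^6}{45}.$$
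Using (3.6) in the second line, we deduce that for these $y$
$$\delta_0(2y,0)=\frac12-\frac{\log\cosh y}{y^2}\ge\frac{y^2}{12}-\frac{y^4}{45},$$
$$\delta_0\Big(2y,\tanh\frac y2\Big)=\frac y3\tanh\frac y2-\frac{\sinh y-y}{2y}\ge\frac{y^2}{12}-0.019\,y^4.\tag{3.10}$$
By (3.3) and (3.4), $\delta_0(u,d)$ is concave in $d$. If $u=2y\le2$, then $d\in[0,\tanh(y/2)]$, so $\delta(u)\ge y^2/12-y^4/45\ge0.06z$.

Finally let $u>2$. We have $H_2(2L)=0$, $H_2'(2L)=2\Omega$, and $H_2''=-y\rho'\ge0$ on $[2L,\infty)$. Thus $H_2\ge0$ there, and $\delta$ is nondecreasing there. If $L\le1$, then $\delta(u)\ge\delta(2)\ge0.06$. If $1\le L\le1.85$, then $\delta(2L)\ge0.06$ by (3.10), whose right side is concave in $y^2$ and exceeds $0.062$ at both ends. If $L\ge1.85$, then $\delta(2L)\ge5\Omega/(54L)>0.062$ by (3.8). This completes the proof of (3.9). □

## 4 Upper bound: predictable weights

The product formula of Section 2 is not available when the weights depend on the past. We use a supermartingale instead.

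**Theorem 4.1.** *Assume (2.1). For $x>0$ and $t=t_x$,*
$$\mathbb P(S_n^*\ge x)\le\min\Big(1,\frac{10\sqrt{1+At^3}}t\Big)R_A(x).\tag{4.1}$$

**Remark 4.1.** If the last two conditions in (2.1) are dropped, the same bound holds for the event that some $k\le n$ satisfies $S_k\ge x$, $\sum_{j\le k}c_j^2v_j\le1$ and $\sum_{j\le k}c_j^3\gamma(v_j)\le A$. Indeed, one may set the weights to zero from the first index at which either sum exceeds its bound.

**Proof of Theorem 4.1.** As before, it suffices to bound $\mathbb P(S_n\ge x)$. The bound $R_A(x)$ follows from the supermartingale $\exp(tS_k-\sum_{j\le k}\ell_{v_j}(tc_j))$. For the other bound, let $0<\varepsilon\le1/7$ and, for $w,a\ge0$, set
$$f(y)=\frac{e^y}{\cosh\varepsilon y},\qquad U(y,w,a)=e^{(2\varepsilon^2-1/3)a}\,\mathbb Ef\big(y+a/2+\sqrt w\,Z\big).$$
Any translate $\varphi$ of $\log f$ satisfies
$$|\varphi'-1|\le\varepsilon,\qquad-\varepsilon^2\le\varphi''\le0,\qquad|\varphi'''|\le\varepsilon^3,\qquad|\varphi^{(4)}|\le2\varepsilon^4.\tag{4.2}$$
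Hence $\varphi'^3+3\varphi'\varphi''+\varphi'''>0$, that is, $f'''>0$. Since $f$ and its derivatives decay exponentially at $-\infty$, $f$ belongs to $\mathcal C$, and so does $U(\cdot,w,a)$.

**Lemma 4.2.** *For real $y$ and positive $v$ and $s$,*
$$\mathbb Ef(y+s\xi_v)\le U\big(y,vs^2,\gamma(v)s^3\big).$$

**Proof of Lemma 4.2.** We keep the notation of Section 3. Put $w=vs^2$, $a=\gamma(v)s^3$, $u=(1+v)s$, $G=\sqrt wZ$ and $\varphi(z)=\log f(y+z)$. Then $w\le u^2/4$ and, by (3.5), $a/w=6\Gamma u\ge d_+u$.

Let $\alpha+\tau z$ be either a tangent to $\varphi$, or its chord between $-vs$ and $s$. In both cases $|\tau-1|\le\varepsilon$, and the line majorizes $\varphi$ at $-vs$ and $s$. Thus
$$\log\mathbb Ef(y+s\xi_v)\le\alpha+\ell_v(\tau s)=\alpha+\tau^2w/2+\tau^3a/6-\tau^2w\,\delta(\tau u).$$
Set $\chi(z)=\varphi(z)-\alpha-\tau z$, $m=a/2+\tau w$ and $J=-\mathbb E\chi(m+G)$. A Gaussian change of mean and Jensen's inequality give
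$$\log\mathbb Ef(y+a/2+G)\ge\alpha+\tau a/2+\tau^2w/2-J.$$
Now $\tau^3/6-\tau/2+1/3=(\tau-1)^2(\tau+2)/6\le0.6\,\varepsilon^2$. It is therefore enough to find one such line for which
$$J\le\tau^2w\,\delta(\tau u)+1.4\,\varepsilon^2a.\tag{4.3}$$

Since $\varphi'$ is bounded and continuous, the equation $m=a/2+w\varphi'(m)$ has a solution. For the tangent at that point, (4.2) gives
$$J\le\varepsilon^2w/2.\tag{4.4}$$
This proves (4.3) if $a\ge w/2$. From now on $a<w/2$, so that $0<m\le1.4w$ for either line.

For the chord, $\chi(z)=(z+vs)(z-s)\omega(z)$, where $\omega(z)$ is the second divided difference of $\varphi$ at $-vs,s,z$. Its integral representation and (4.2) give $-\varepsilon^2/2\le\omega\le0$, $|\omega'|\le\varepsilon^3/6$ and $|\omega''|\le\varepsilon^4/6$. At $z=m+G$,
$$(z+vs)(z-s)=(G^2-w)+(2m-du)G+m(m-du).$$
Gaussian integration by parts then yields
$$J=-w^2\,\mathbb E\omega''(m+G)-(2m-du)w\,\mathbb E\omega'(m+G)-m(m-du)\,\mathbb E\omega(m+G).$$
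Let $\Theta=u^2/4+d_-u$. We have $w\le\Theta$, $|2m-du|\le2.8\Theta+a/w$ and $m-du\le1.4\Theta$. Hence, for the chord,
$$J\le\varepsilon^2w\Theta\Big(\frac{\varepsilon^2}6+\frac{2.8\,\varepsilon}6+0.98\Big)+\frac{\varepsilon^3a}6\le1.1\,\varepsilon^2w\Theta+\frac{\varepsilon^2a}{42}.\tag{4.5}$$

Suppose first that $L\ge3u/7$. Then $d\ge\tanh(3u/14)$, while $du<1/2$. Since $\tanh(3u/14)>0.32$ at $u=1.6$, we get $u<1.6$, and then $d\ge u/5$ by concavity. So $\Theta\le1.25\,du\le1.25\,a/w$, and (4.5) implies (4.3).

Suppose next that $L<3u/7$. For either line, $\tau u\ge6u/7>2L$. By (3.2),
$$\tau^2\delta(\tau u)\ge0.06\cdot\frac{36}{49}\min\Big(1,\log\Big(1+\frac{36}{49}\Theta\Big)\Big)\ge0.027\min(\Theta,1/2).$$
As $1.1\,\varepsilon^2<0.027$, (4.3) follows from (4.5) if $\Theta\le1/2$, and from (4.4) otherwise. □

To finish the proof of the theorem, define
$$U_k=U\Big(t(S_k-x),\ t^2\Big(1-\sum_{j\le k}c_j^2v_j\Big),\ t^3\Big(A-\sum_{j\le k}c_j^3\gamma(v_j)\Big)\Big).$$
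The last two arguments are nonnegative and predictable. Averaging Lemma 4.2 over a Gaussian shift gives
$$\mathbb EU(y+s\xi_v,w,a)\le U\big(y,\ w+vs^2,\ a+\gamma(v)s^3\big).$$
Together with Lemma 2.2, this shows that $(U_k)$ is a nonnegative supermartingale.

For $y\ge0$, the convexity of $f$ gives $U(y,w,a)\ge e^{-a/3+(1-\varepsilon)(y+a/2)}\ge1$. Put $N=At^3$, so that $tx=t^2+N/2$. Then
$$\mathbb P(S_n\ge x)\le U_0=e^{2\varepsilon^2N}R_A(x)\,\mathbb E\frac1{\cosh(\varepsilon tZ)}\le\frac{e^{2\varepsilon^2N}\sqrt{\pi/2}}{\varepsilon t}\,R_A(x).$$
The choice $\varepsilon=1/(7\sqrt{1+N})$ proves (4.1), because $7e^{2/49}\sqrt{\pi/2}<10$. □

## 5 Lower bounds: the two factors have the right order

Let $P_1(A,x)$ be the supremum of $\mathbb P(W_n\ge x)$ over all $n$, all weights and all independent variables satisfying (1.1) with $A_{3,n}\le A$. Let $P_2(A,x)$ be the supremum of $\mathbb P(S_n^*\ge x)$ over all finite sequences satisfying (2.1).

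**Theorem 5.1.** *For $A\ge0$, $x>0$ and $t=t_x$, put*
$$B_1=\min\Big(\frac1{1+x^2},\,R_A(x),\,\frac{R_A(x)}t\Big),\qquad B_2=\min\Big(\frac1{1+x^2},\,R_A(x),\,\frac{\sqrt{1+At^3}}tR_A(x)\Big).$$
*Then*
$$\frac{B_1}{50}\le P_1(A,x)\le\frac94B_1\qquad\text{and}\qquad\frac{B_2}{75}\le P_2(A,x)\le10B_2.$$

**Remark 5.1.** Fix $A>0$ and let $x\to\infty$. Then $P_1/R_A$ has exact order $\sqrt{A/x}$. In particular, the exponent in (1.3) is optimal among bounds depending only on $A$ and $x$. Moreover, no bound of the form $C\,Q(\sqrt{-2\log R_A(x)})$ can extend (1.4), since it would give a factor of order $x^{-3/4}$. In contrast, $P_2/R_A$ is eventually at least $1/75$.

**Proof of Theorem 5.1.** Under (2.1), the inequality $(y+h)_+^2\le(y_++h)^2$ gives $\mathbb E(S_n+1/x)_+^2\le1+x^{-2}$. After stopping, this yields Cantelli's bound $\mathbb P(S_n^*\ge x)\le1/(1+x^2)$. The upper bounds now follow from Theorems 2.1 and 4.1.

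The lower bounds combine an almost Gaussian sum with one large, rare jump. They require a precise estimate of $\gamma$.

**Lemma 5.2.** *If $L=\log(1/v)>4/3$, then $\gamma(v)\le\frac89(L-4/3)^{-2}$.*

**Proof of Lemma 5.2.** Let $b=L-4/3$ and $s_1=L-1$. For $s\ge s_1$, since $\log(1+e)<4/3$,
$$\ell_v(s)\le\log(1+e^{s-L})\le s-b\le\frac{4s^3}{27b^2}.$$
For $s\le s_1$, (1.2) gives
$$\frac{\ell_v(s)-vs^2/2}{s^3}\le v\sum_{j\ge3}\frac{s_1^{j-3}}{j!}\le\frac{ve^{s_1}}{3s_1^2}=\frac1{3es_1^2}\le\frac4{27b^2}.\qquad\square$$

For $A,c>0$, write $I(c)=\sqrt{8c^3/(9A)}$. The lemma shows that
$$\log(1/v)\ge I(c)+4/3\quad\Longrightarrow\quad c^3\gamma(v)\le A.\tag{5.1}$$
Let $N=At^3$, and let $Z_m$ be the normalized sum of $m$ independent symmetric signs. The signs contribute nothing to the third order coefficient, since $\gamma(1)=0$.

*Independent summands.* Suppose $A>0$. Take $c=x-t=N/(2t)$, for which $I(c)=N/3$, and set
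$$v=\min\big(e^{-N/3-4/3},\,1/(3c^2)\big),\qquad\sigma^2=1-c^2v\ge2/3.$$
By (5.1), the independent sum $c\xi_v+\sigma Z_m$ is admissible. Letting $m\to\infty$, we get
$$P_1\ge\frac v{1+v}\,Q(t/\sigma)\ge\frac15\min\big(e^{-N/3},c^{-2}\big)\,Q(t/\sigma).\tag{5.2}$$
If $t\le1$, then $Q(t/\sigma)\ge Q(\sqrt{3/2})>1/10$, and so $P_1\ge B_1/50$.

If $t\ge1$, then $t^2c^2e^{-N/3-4/3}\le9e^{-10/3}<1/3$. Hence $v=e^{-N/3-4/3}$, $v/(1+v)\ge e^{-N/3}/5$ and $t^2/\sigma^2\le t^2+1/2$. The standard bound $Q(y)\ge e^{-y^2/2}/(2y\sqrt{2\pi})$ for $y\ge1$ gives $Q(t/\sigma)\ge e^{-t^2/2}/(10t)$. Therefore
$$P_1\ge R_A(x)/(50t)\qquad\text{for }t\ge1.\tag{5.3}$$
For $A=0$, the signs alone give $P_1\ge Q(t)$, and the same estimates of $Q$ apply.

*Predictable weights.* We have $P_2\ge P_1$, and $B_2=B_1$ if $t\le1$ or $A=0$. So let $t>1$ and $A>0$. Put $h=\min(1,\sqrt N/t)$ and $\sigma^2=1-1/(3t^2)$. First observe $\sigma Z_m$, and let $y=t-\sigma Z_m$. If $y\notin[0,h]$, take the last weight to be zero. Otherwise add a term with conditional law that of $c\xi_v$, where
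$$c=N/(2t)+y,\qquad v=e^{-N/3-ty-2}.$$
From $(1+z)^{3/2}\le1+3z/2+3z^2/8$ for $z\ge0$, we get
$$I(c)=\frac N3\Big(1+\frac{2ty}N\Big)^{3/2}\le\frac N3+ty+\frac12.$$
Also $t^2c^2v\le(tc)^2e^{-2tc/3-2}\le9e^{-4}<1/3$. In view of (5.1), condition (2.1) holds.

Given $y\in[0,h]$, the total equals $x$ with probability at least $e^{-N/3-ty}/(1+e^2)$. The density of $\sigma Z$ at $t-y$ is at least $(2\pi)^{-1/2}e^{-t^2/2+ty-3/4}$. By the central limit theorem,
$$P_2\ge\frac{e^{-3/4}}{\sqrt{2\pi}\,(1+e^2)}\,hR_A(x)\ge\frac{hR_A(x)}{50}.$$
Finally, $\min(1,\sqrt{1+N}/t)\le\sqrt2\max(1/t,h)$. Together with (5.3), this gives $P_2\ge B_2/75$. □

## 6 An example

We take the array of Rio (2015, Section 5). It has one weight equal to 1 and $m^3$ weights equal to $1/m$, with $v_k=1/(m+1)$ for all $k$. Then $V_n=1$ and $A_{3,n}=2\gamma(1/(m+1))$.

For $m=24$, Rio's Proposition 3.1, which gives $\gamma(v)\le(1+v)^3/(6\sqrt3)$ for $v\le2-\sqrt3$, allows $A=0.217$. For $m=9999$, Lemma 5.2 allows $A=0.029$. The table compares (1.3) and (2.3) at the same value of $A$, rounded to two significant digits. Its first row is the Poisson bound of Bentkus (2004), namely $(e^2/2)\,\mathbb P(\Pi\ge x+1)$ for integer $x$, where $\Pi$ is Poisson with mean 1.

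| Bound | $x=3$ | $x=6$ | $x=10$ |
|---|---|---|---|
| Bentkus | $0.070$ | $3.1\times10^{-4}$ | $3.7\times10^{-8}$ |
| (1.3), $m=24$ | $0.022$ | $1.1\times10^{-6}$ | $1.4\times10^{-15}$ |
| (2.3), $m=24$ | $0.021$ | $6.1\times10^{-7}$ | $5.3\times10^{-16}$ |
| (1.3), $m=9999$ | $0.013$ | $3.9\times10^{-8}$ | $1.1\times10^{-20}$ |
| (2.3), $m=9999$ | $0.0098$ | $1.6\times10^{-8}$ | $2.7\times10^{-21}$ |

The gain over (1.3) is modest at $x=3$ and grows without bound with $x$. For a particular list of weights and variances, evaluating (2.7) directly may give a smaller value, since Theorem 5.1 concerns only bounds in terms of $A$ and $x$.

## References

[1] Baillon, J.-B., Cominetti, R. and Vaisman, J. A sharp uniform bound for the distribution of sums of Bernoulli trials. *Combin. Probab. Comput.* **25** (2016). arXiv:0806.2350.

[2] Bennett, G. Probability inequalities for the sum of independent random variables. *J. Amer. Statist. Assoc.* **57**, 33–45 (1962).

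[3] Bentkus, V. On Hoeffding's inequalities. *Ann. Probab.* **32**, 1650–1673 (2004).

[4] Esseen, C.-G. On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrsch. Verw. Gebiete* **5**, 210–216 (1966).

[5] Fan, X., Grama, I. and Liu, Q. Sharp large deviation probabilities for sums of independent bounded random variables. arXiv:1206.2501 (2012).

[6] Hoeffding, W. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13–30 (1963).

[7] Kearns, M. and Saul, L. Large deviation methods for approximate probabilistic inference. *Proc. 14th Conference on Uncertainty in Artificial Intelligence*, 311–319 (1998).

[8] Kuchibhotla, A. K. On the missing factor in some concentration inequalities for martingales. arXiv preprint (2024).

[9] Pinelis, I. On normal domination of (super)martingales. *Electron. J. Probab.* **11**, 1049–1070 (2006).

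[10] Pinelis, I. Exact inequalities for sums of asymmetric random variables, with applications. *Probab. Theory Related Fields* **139**, 605–635 (2007). Section numbers refer to arXiv:math/0602556.

[11] Pinelis, I. Positive-part moments via the Fourier–Laplace transform. *J. Theoret. Probab.* **24**, 409–421 (2011).

[12] Pinelis, I. On the Bennett–Hoeffding inequality. *Ann. Inst. Henri Poincaré Probab. Stat.* **50**, 15–27 (2014).

[13] Rio, E. Exponential inequalities for weighted sums of bounded random variables. *Electron. Commun. Probab.* **20**, no. 77, 1–10 (2015).

[14] Talagrand, M. The missing factor in Hoeffding's inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* **31**, 689–702 (1995).
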